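\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\vec}{\mathbf}
\renewcommand{\bar}{\overline}
\newcommand{\ubar}{\underline}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calK}{\mathcal{K}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\title{A Short Proof of Implementability for the Fisher--Annaswamy Safety Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
    We study a single-input chain of $n$ integrators with upper and lower bounds on the input and on each state, where zero lies strictly between the bounds for every variable except possibly the first state. Fisher and Annaswamy constructed an analytical safety filter for this plant and showed that, under their tuning rule, it is feasible throughout its safe set. We give a short, self-contained proof of their theorem for the same filter, the same safe set, and the same range of parameters. The proof treats the input as coordinate $n+1$ and shows that any admissible choice of the first $k-1$ coordinates extends to the $k$th. This one statement yields non-emptiness of the safe set, compatibility of the barrier constraints with each other, and compatibility with the input limits.
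\end{abstract}

\section{Introduction} \label{sec:introduction}

A control barrier function (CBF) \cite{ames2019} turns a constraint on the state into a constraint on the input, which a safety filter enforces by minimally changing a nominal command. When there are several state constraints and the actuator saturates, the resulting constraints on the input may have no common solution. A safety guarantee must therefore include a proof of feasibility.

Several constructions address parts of this difficulty. High-order CBFs \cite{xiao2019} handle large relative degree, input-constrained CBFs \cite{agrawal2021} shrink the safe set to account for saturation, and \cite{breeden2023} composes multiple CBFs under input limits. For integrator chains, \cite{doeser2020} characterizes invariant sets through polynomial roots, with analytical expressions for $n \leq 4$. Compatibility of multiple barriers is studied in \cite{xu2018}, and is established in \cite{cohen2025} for box constraints on outputs with a vector relative degree, without input bounds. In \cite{mousavi2026}, barriers sharing an input direction are reduced to an interval test, which gives linear-programming certificates for linear plants with affine barriers.

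Fisher and Annaswamy \cite{fisher2024} gave an analytical filter for an integrator chain of any order with bounds on all states and on the input. Their main result, \cite[Theorem 2]{fisher2024}, states that the tuned filter is an implementable safety filter. The only proof we know of is their own. It first compares the barrier constraints with the input limits. It then compares them with each other in three cases, according to whether the indices of the constrained states differ by zero, one, or more. Two further recursions show that the safe set is non-empty.

In this paper, we replace these six arguments with one induction. We index each barrier by the last coordinate it involves, and we regard the input limits as bounds on a coordinate $x_{n+1}$. Finding a safe state and finding a feasible input then become the same task, that of choosing one more coordinate. Our contributions are:
\begin{enumerate}
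    \item a proof of \cite[Theorem 2]{fisher2024} in which feasibility and non-emptiness are instances of a single extension lemma, and
    \item a reduction of the tuning conditions needed for that theorem to four inequalities per coordinate.
\end{enumerate}

The filter, the tuning rule, and the derivative calculation in Appendix \ref{app:main} are due to \cite{fisher2024}. So is the basic estimate, which adds opposite barriers and applies $\sqrt{a} + \sqrt{b} \geq \sqrt{a+b}$. What we add is its use as an extension statement, with one starting bound that covers all index differences and the input limits. Choosing variables in order without dead ends is a classical idea, found in Fourier--Motzkin elimination and in backtrack-free search \cite{freuder1982}. The input is also treated as a state in \cite{ames2020}, although here it is given no dynamics.

Section \ref{sec:preliminaries} recalls two definitions, and Section \ref{sec:problem} states the problem. Section \ref{sec:solution} describes the filter and states the results, and Section \ref{sec:conclusions} concludes. The appendices contain the proofs, which do not rely on any result of \cite{fisher2024}.

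\section{Preliminaries} \label{sec:preliminaries}

Consider a control-affine plant with state $\vec{x} \in \bbR^n$ and scalar input $u \in [\ubar{u}, \bar{u}]$. Given a nominal input $u_{nom}$, a filter selects $u$ by solving
\begin{equation} \label{eqn:filter}
    \min_{u \in [\ubar{u}, \bar{u}]} (u - u_{nom})^2 \quad \mathrm{s.t.} \quad b_i u + c_i(\vec{x}) \geq 0, \quad i = 1, \dots, N.
\end{equation}
Let $\bar{S}$ be a set defined by inequalities $g_1(\vec{x}) \geq 0, \dots, g_p(\vec{x}) \geq 0$, with each $g_\ell$ smooth near $\bar{S}$. Let $\calK_\infty$ denote the continuous increasing bijections of $[0, \infty)$ onto itself.

\begin{definition}[\cite{fisher2024}] \label{def:safety}
    We call \eqref{eqn:filter} a safety filter with respect to $\bar{S}$ if there are $\kappa_1, \dots, \kappa_p \in \calK_\infty$ such that its solution gives $\dot{g}_\ell \geq -\kappa_\ell(g_\ell)$ for all $\ell$, at each $\vec{x} \in \bar{S}$ where it is feasible.
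\end{definition}

\begin{definition}[\cite{fisher2024}] \label{def:implementable}
    We call such a filter implementable if \eqref{eqn:filter} is feasible at all points of $\bar{S}$.
\end{definition}

\section{Problem Statement} \label{sec:problem}

Let $n \geq 1$, and write $x_{n+1} = u$, $\ubar{x}_{n+1} = \ubar{u}$, and $\bar{x}_{n+1} = \bar{u}$. The plant and its constraints are
\begin{equation} \label{eqn:plant}
    \dot{x}_k = x_{k+1} \quad (1 \leq k \leq n), \qquad \ubar{x}_k \leq x_k \leq \bar{x}_k \quad (1 \leq k \leq n+1).
\end{equation}
The bounds are real numbers with $\ubar{x}_1 < \bar{x}_1$ and $\ubar{x}_k < 0 < \bar{x}_k$ for $k \geq 2$. Set $W_k = \bar{x}_k - \ubar{x}_k$ and, for $k \geq 2$, $m_k = \min\{-\ubar{x}_k, \bar{x}_k\} > 0$.

\begin{problem}[{cf.\ \cite[Problem 2]{fisher2024}}] \label{plm:full}
    Find a non-empty set $\bar{S}$ of states obeying the bounds in \eqref{eqn:plant}, together with an implementable safety filter with respect to $\bar{S}$.
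\end{problem}

\section{Solution to Problem \ref{plm:full}} \label{sec:solution}

We first restate the construction of \cite{fisher2024}. Fix $\gamma_1, \dots, \gamma_n, \epsilon_1, \dots, \epsilon_n > 0$, and let $\gamma_0 = 0$. Each bound on a coordinate $x_j$, $1 \leq j \leq n+1$, generates a \emph{chain} of functions which \emph{starts at level $j$}. A lower bound gives a \emph{lower chain}, with $\sigma = 1$ and $a_j = -\ubar{x}_j$. An upper bound gives an \emph{upper chain}, with $\sigma = -1$ and $a_j = \bar{x}_j$. Within a chain, put $\theta_j = 0$ and $\theta_k = \gamma_{k-1}^2/2$ for $k > j$, and define
\begin{subequations}
\begin{align}
    h_k &= \sigma x_k + a_k && (j \leq k \leq n+1), \label{eqn:h} \\
    a_{k+1} &= \gamma_k\sqrt{h_k} - \epsilon_k - \theta_k && (j \leq k \leq n), \label{eqn:a} \\
    \Delta_j = 0, \quad \Delta_{k+1} &= \frac{\gamma_k}{2\sqrt{h_k}}(h_{k+1} + \Delta_k + \epsilon_k) && (j \leq k \leq n-1). \label{eqn:Delta}
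\end{align}
\end{subequations}
The \emph{offset} $a_k$ depends only on $x_1, \dots, x_{k-1}$. Let $e_k = \epsilon_k^2/\gamma_k^2$ for $k \leq n$ and $e_{n+1} = 0$, and consider the conditions
\begin{equation}
    C_k: \quad h_k \geq e_k \ \text{ for every chain starting at a level } j \leq k.
\end{equation}
These are read in order, since $C_1, \dots, C_{k-1}$ ensure that the square roots in $C_k$ are defined. The safe set is
\begin{equation} \label{eqn:safe_set}
    \bar{S} = \{\vec{x} \in \bbR^n : C_1, \dots, C_n \text{ hold}\}.
\end{equation}
It is closed and lies within the state bounds. The filter is \eqref{eqn:filter} with the $N = 2n$ constraints
\begin{equation} \label{eqn:constraints}
    \sigma u + c \geq 0, \qquad c = a_{n+1} + \Delta_n,
\end{equation}
one for each chain with $j \leq n$. Note that \eqref{eqn:constraints} says $h_{n+1} + \Delta_n \geq 0$. For the two chains with $j = n+1$, the inequalities $h_{n+1} \geq 0$ are the input limits.

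\begin{remark}
    This is exactly the construction in \cite[(19)--(23), (25)]{fisher2024}. For the lower chain starting at $j \leq n$, our $h_k$, $\Delta_k$, and $c$ are denoted there by $\ubar{h}_{j(k-j+1)}$, $\ubar{\Delta}_{j(k-j+1)}$, and $c_j$. For the upper chain they are $\bar{h}_{j(k-j+1)}$, $\bar{\Delta}_{j(k-j+1)}$, and $c_{n+j}$. The term $\Delta_n$ is written out there in full; for $j = n$ it has a zero coefficient and is read as zero.
\end{remark}

\subsection{Parameter Selection} \label{subsec:parameters}

Fix design constants $\delta \in (0, W_1)$, $\alpha_2, \dots, \alpha_n > 0$, and $\beta_1, \dots, \beta_n, \eta_1, \dots, \eta_{n-1} \in (0, 1)$. The tuning conditions \cite[(24)]{fisher2024} are
\begin{subequations} \label{eqn:tuning}
\begin{align}
    \gamma_2 &\geq \textstyle \max\Big\{\frac{(1/2 + \alpha_2)\gamma_1^{3/2}}{\sqrt{\beta_1\sqrt{\delta}}}, \frac{(1 + \alpha_2)\gamma_1^{3/2}}{\sqrt{\beta_1\sqrt{W_1}}}, \frac{(1/2 + \alpha_2)\gamma_1^2}{\sqrt{m_2}}\Big\} \quad (\text{if } n \geq 2), \label{eqn:tune_a} \\
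    \gamma_k &\geq \textstyle \max\Big\{\frac{(1 + \alpha_k)\gamma_{k-1}^2}{\gamma_{k-2}\sqrt{\beta_{k-1}\alpha_{k-1}}}, \frac{(1/2 + \alpha_k)\gamma_{k-1}^{3/2}}{\sqrt{\beta_{k-1}\sqrt{m_{k-1}}}}, \frac{(1 + \alpha_k)\gamma_{k-1}^{3/2}}{\sqrt{\beta_{k-1}\sqrt{W_{k-1}}}}, \frac{(1/2 + \alpha_k)\gamma_{k-1}^2}{\sqrt{\eta_{k-2}m_k}}\Big\} \quad (3 \leq k \leq n), \label{eqn:tune_b} \\
    \epsilon_1 &\leq (1 - \beta_1)\min\{\gamma_1\sqrt{\delta},\ \gamma_1\sqrt{W_1}/2\}, \label{eqn:tune_c} \\
    \epsilon_k &\leq (1 - \beta_k)\min\{\alpha_k\gamma_{k-1}^2/2,\ \gamma_k\sqrt{m_k},\ \gamma_k\sqrt{W_k}/2\} \quad (2 \leq k \leq n), \label{eqn:tune_d} \\
    \gamma_k^2 &\leq 2(1 - \eta_k)m_{k+2} \quad (1 \leq k \leq n-1). \label{eqn:tune_e}
\end{align}
\end{subequations}
A trial value $\gamma_1 > 0$ determines all other parameters by taking equality in \eqref{eqn:tune_a}--\eqref{eqn:tune_d}. Say that it \emph{passes} if \eqref{eqn:tune_e} then holds. The tuning algorithm \cite[Algorithm 1]{fisher2024} doubles a positive nominal value until it fails and, separately, halves the nominal value until it passes. It bisects between the two results to a given positive tolerance and returns the parameters of the passing endpoint. For $n = 1$, it returns the parameters of the nominal value.

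\begin{lemma} \label{lem:tuning}
    The tuning algorithm terminates, and its output is positive and satisfies \eqref{eqn:tuning}.
\end{lemma}
\begin{proof}
    See Appendix \ref{app:tuning}.
\end{proof}

We need only part of \eqref{eqn:tuning}. Put $\eta_0 = 1$, $s_1 = \gamma_1\sqrt{W_1}$, and $s_k = \alpha_k\gamma_{k-1}^2$ for $2 \leq k \leq n$. Clearing denominators gives, for $k \leq n$,
\begin{subequations} \label{eqn:T}
\begin{align}
    s_k - 2\epsilon_k &\geq \beta_k s_k && (k \geq 1), \label{eqn:T1} \\
    \gamma_k\sqrt{\beta_{k-1}s_{k-1}} &\geq \gamma_{k-1}^2 + s_k && (k \geq 2), \label{eqn:T2} \\
    \gamma_k\sqrt{\eta_{k-2}m_k} &\geq \gamma_{k-1}^2/2 + s_k && (k \geq 2), \label{eqn:T3} \\
    m_k - \gamma_{k-2}^2/2 &\geq \eta_{k-2}m_k && (k \geq 2). \label{eqn:T4}
\end{align}
\end{subequations}
Here \eqref{eqn:T1} comes from the second entry of \eqref{eqn:tune_c} and the first of \eqref{eqn:tune_d}. Inequality \eqref{eqn:T2} comes from the second entry of \eqref{eqn:tune_a} and the first of \eqref{eqn:tune_b}, and \eqref{eqn:T3} from their last entries. Inequality \eqref{eqn:T4} is trivial for $k = 2$, and is \eqref{eqn:tune_e} for $3 \leq k \leq n+1$.

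To treat the input like any other coordinate, set $\epsilon_{n+1} = 0$, $s_{n+1} = 1$, and $\beta_{n+1} = 1/2$, and take $\gamma_{n+1}$ large enough for \eqref{eqn:T2} and \eqref{eqn:T3}. These four constants do not enter the filter. With them, \eqref{eqn:T} and $e_k = \epsilon_k^2/\gamma_k^2$ hold at $k = n+1$ as well.

\subsection{Main Result}

\begin{lemma}[Extension] \label{lem:extension}
    Suppose that the parameters are positive and satisfy \eqref{eqn:tuning}, and let $1 \leq k \leq n+1$. If $x_1, \dots, x_{k-1}$ satisfy $C_1, \dots, C_{k-1}$, then the values of $x_k$ satisfying $C_k$ form an interval of positive length.
\end{lemma}
\begin{proof}
    See Appendix \ref{app:extension}.
\end{proof}

The first assertion of the next theorem contains \cite[Theorem 2]{fisher2024}.

\begin{theorem} \label{thm:main}
    In the setting of Problem \ref{plm:full}, take any design constants as in Section \ref{subsec:parameters} and any positive parameters satisfying \eqref{eqn:tuning}, such as those returned by the tuning algorithm. Then \eqref{eqn:filter} with the constraints \eqref{eqn:constraints} is an implementable safety filter with respect to $\bar{S}$ in \eqref{eqn:safe_set}. Moreover, $\bar{S}$ is non-empty, and at each of its points the feasible inputs form an interval of positive length.
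\end{theorem}
\begin{proof}
    See Appendix \ref{app:main}.
\end{proof}

\begin{corollary} \label{cor:invariance}
    Under the hypotheses of Theorem \ref{thm:main}, let $\vec{x}(0) \in \bar{S}$ and let $u_{nom}(t)$ be measurable. Then the closed loop has a unique absolutely continuous solution for all $t \geq 0$, and this solution stays in $\bar{S}$.
\end{corollary}
\begin{proof}
    See Appendix \ref{app:supporting}.
\end{proof}

\begin{remark} \label{rem:rest}
    In \cite{fisher2024}, non-emptiness is shown by exhibiting the rest states $[\xi, 0, \dots, 0]^\top$ with $\ubar{x}_1 + \delta \leq \xi \leq \bar{x}_1 - \delta$. Such states exist only if $\delta \leq W_1/2$, whereas Theorem \ref{thm:main} covers all $\delta \in (0, W_1)$. Although the theorem does not need it, Appendix \ref{app:supporting} also verifies that these states lie in $\bar{S}$ and admit $u = 0$.
\end{remark}

\begin{remark}
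    By \eqref{eqn:T3}, $\gamma_k\sqrt{W_k} \geq \gamma_k\sqrt{m_k} \geq s_k$ for $2 \leq k \leq n$. Hence the first entry of \eqref{eqn:tune_d} is always the smallest, and the first entry of \eqref{eqn:tune_b} is at least as large as the second and third. These four redundant entries can be deleted without changing the output of the algorithm.
\end{remark}

\begin{remark}
    The tuning argument in \cite{fisher2024} also allows infinite bounds, provided that one input limit is finite. Our proof of Theorem \ref{thm:main} covers this setting if the chains of infinite bounds are omitted and $1/\infty$ is read as $0$. Indeed, Appendix \ref{app:extension} uses $s_1$ only when both bounds on $x_1$ are finite, and uses $m_j$ only when some bound on $x_j$ is finite.
\end{remark}

\subsection{Intuition: Why Does the Index Difference Not Matter?}

A chain entering level $j$ from an earlier level can force $x_j$ away from zero by at most $\gamma_{j-2}^2/2$, wherever it started. The bounds on $x_j$ allow more than this, so each leaves a gap against every opposite chain. Once two opposite chains leave a gap, any admissible choice of the coordinate splits that gap between their barriers. Subadditivity of the square root then gives a gap at the next level, however the split was made. At level $n+1$, the gap is room for the input.

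\section{Conclusions and Future Work} \label{sec:conclusions}

Implementability of the Fisher--Annaswamy filter and non-emptiness of its safe set both follow from the fact that admissible coordinates can be chosen one at a time. The argument uses that each coordinate is a scalar, so that comparing lower and upper bounds in pairs is enough. It does not settle the multi-input conjecture of \cite{fisher2024}, for which a vector version of Lemma \ref{lem:extension} would be a natural target.

\appendix

\section{Proof of Lemma \ref{lem:tuning}} \label{app:tuning}

The case $n = 1$ is immediate. For $n \geq 2$, take equality in \eqref{eqn:tune_a}--\eqref{eqn:tune_b} and let $r_k = \gamma_k/\gamma_{k-1}$. Then $r_2$ is a maximum of positive constant multiples of $\gamma_1^{1/2}$ and $\gamma_1$. For $k \geq 3$, $r_k$ is a maximum of positive constant multiples of $r_{k-1}$, $\gamma_{k-1}^{1/2}$, and $\gamma_{k-1}$. By induction, $r_k$ and $\gamma_k = r_k\gamma_{k-1}$ tend to $0$ as $\gamma_1 \to 0$ and to $\infty$ as $\gamma_1 \to \infty$. Thus all small trial values pass and all large ones fail, so the halving and doubling loops stop. The bisection stops because each step halves its interval. The returned parameters are positive and come from a passing value, so they satisfy \eqref{eqn:tuning}. \hfill $\Box$

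\section{Proof of Lemma \ref{lem:extension}} \label{app:extension}

Take a lower chain and an upper chain, both starting at or before level $k$, and mark the quantities of the upper chain with primes. In $C_k$, this pair requires
\begin{equation} \label{eqn:interval}
    e_k - a_k \leq x_k \leq a_k' - e_k.
\end{equation}
Let $j$ be the later of the two starting levels, and put $d_i = a_i + a_i'$. We show by induction on $i$ that
\begin{equation} \label{eqn:gap}
    d_i > 0 \quad \text{and} \quad \gamma_i\sqrt{d_i} \geq \theta_i + \theta_i' + s_i \qquad (j \leq i \leq k).
\end{equation}

\emph{Base case.} If $j = 1$, then $d_1 = W_1$, and \eqref{eqn:gap} holds by the definition of $s_1$. If $j \geq 2$, one of the chains starts at $j$, so it has $\theta_j = 0$ and offset at least $m_j$. The other has $\theta_j \leq \gamma_{j-1}^2/2$ and offset at least $-\gamma_{j-2}^2/2$. The last bound is clear if that chain also starts at $j$. Otherwise it follows from \eqref{eqn:a}, because $C_{j-1}$ gives $\gamma_{j-1}\sqrt{h_{j-1}} \geq \epsilon_{j-1}$. Hence $d_j \geq \eta_{j-2}m_j$ by \eqref{eqn:T4}, and \eqref{eqn:T3} gives \eqref{eqn:gap}.

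\emph{Inductive step.} Suppose that \eqref{eqn:gap} holds at some $i < k$. By $C_i$, both $h_i$ and $h_i'$ are nonnegative, and by \eqref{eqn:h} their sum is $d_i$. So $\sqrt{h_i} + \sqrt{h_i'} \geq \sqrt{d_i}$, and \eqref{eqn:a}, \eqref{eqn:gap}, and \eqref{eqn:T1} give
\begin{equation}
    d_{i+1} = \gamma_i\Big(\sqrt{h_i} + \sqrt{h_i'}\Big) - \theta_i - \theta_i' - 2\epsilon_i \geq s_i - 2\epsilon_i \geq \beta_i s_i.
\end{equation}
Since $\theta_{i+1} + \theta_{i+1}' = \gamma_i^2$, inequality \eqref{eqn:T2} gives \eqref{eqn:gap} at $i+1$.

At $i = k$ we obtain $\gamma_k\sqrt{d_k} \geq s_k > 2\epsilon_k$, so $d_k > 4e_k \geq 2e_k$. The lower bound in \eqref{eqn:interval} is therefore strictly below the upper bound. This holds for each of the finitely many pairs, which proves the lemma. \hfill $\Box$

\section{Proof of Theorem \ref{thm:main}} \label{app:main}

\subsubsection*{Step 1: The Barrier Inequalities}

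Fix a chain starting at $j \leq n$ and a state at which $h_j, \dots, h_n > 0$. By \eqref{eqn:Delta}, $\Delta_j, \dots, \Delta_n \geq 0$. We claim that
\begin{equation} \label{eqn:derivative}
    \dot{h}_k = h_{k+1} + \Delta_k + \epsilon_k - \gamma_k\sqrt{h_k} \qquad (j \leq k \leq n).
\end{equation}
By \eqref{eqn:plant}, \eqref{eqn:h}, and \eqref{eqn:a}, this is equivalent to $\dot{a}_k = \Delta_k - \theta_k$, which reads $0 = 0$ at $k = j$. If \eqref{eqn:derivative} holds at $k < n$, multiplying it by $\gamma_k/(2\sqrt{h_k})$ gives $\dot{a}_{k+1} = \Delta_{k+1} - \gamma_k^2/2$. This is the claim at $k+1$.

Now $h_{k+1} + \Delta_k \geq 0$ holds automatically for $k < n$, and for $k = n$ it is the constraint \eqref{eqn:constraints}. So every feasible input gives
\begin{equation} \label{eqn:barrier}
    \dot{h}_k \geq \epsilon_k - \gamma_k\sqrt{h_k} \qquad (j \leq k \leq n).
\end{equation}
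On $\bar{S}$, this is Definition \ref{def:safety} with $g = h_k - e_k$ and the $\calK_\infty$ function $\kappa(r) = \gamma_k\sqrt{r + e_k} - \epsilon_k$.

\subsubsection*{Step 2: Non-Emptiness and Implementability}

Applying Lemma \ref{lem:extension} for $k = 1, \dots, n$ in turn produces a point of $\bar{S}$. Applying it for $k = n+1$ at any point of $\bar{S}$ produces an interval of inputs, of positive length, on which $h_{n+1} \geq 0$ for every chain. These inputs obey the input limits, by the two chains starting at $n+1$. They obey \eqref{eqn:constraints} because $\Delta_n \geq 0$. The feasible set of \eqref{eqn:filter}, which is an interval, therefore has positive length. \hfill $\Box$

\section{Supporting Results} \label{app:supporting}

Nothing in this appendix is used in the proof of Theorem \ref{thm:main}.

\subsubsection*{Proof of Corollary \ref{cor:invariance}}

Let $L(\vec{x})$ and $U(\vec{x})$ be the largest lower bound and the smallest upper bound on $u$ in the filter, including the input limits. Let $\Omega$ be the open set on which all $h_k$ with $k \leq n$ are positive and $L < U$. By Theorem \ref{thm:main}, $\Omega$ contains the compact set $\bar{S}$. On $\Omega$, the filter returns $u = \min\{U, \max\{L, u_{nom}\}\}$. This is bounded, measurable in $t$, and locally Lipschitz in $\vec{x}$ uniformly in $t$. By the Carath\'eodory theory \cite[Section I.5]{hale1980}, there is then a unique maximal solution in $\Omega$, and it exists for all $t \geq 0$ if it stays in a compact subset of $\Omega$.

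Along this solution, \eqref{eqn:barrier} holds almost everywhere. Suppose that $h_k(t_1) < e_k$ for some chain and some $k \leq n$, and let $t_0 < t_1$ be the last earlier time at which $h_k = e_k$. Then \eqref{eqn:barrier} gives $\dot{h}_k > 0$ almost everywhere on $(t_0, t_1)$, a contradiction. So the solution stays in $\bar{S}$ and is global. \hfill $\Box$

\subsubsection*{The Rest States in Remark \ref{rem:rest}}

Assume \eqref{eqn:tuning}. Let $x_1 \in [\ubar{x}_1 + \delta, \bar{x}_1 - \delta]$ and $x_2 = \cdots = x_{n+1} = 0$, so that $h_k = a_k$ for $k \geq 2$. The input limits hold, so fix a chain starting at $j \leq n$. If $j = 1$, then $h_1 \geq \delta$, and \eqref{eqn:tune_c} gives $h_1 \geq e_1$ and $h_2 \geq \beta_1\gamma_1\sqrt{\delta} > 0$. This settles the case $n = 1$.

For $n \geq 2$, we claim that $\gamma_k\sqrt{h_k} \geq \theta_k + s_k$ for $\max\{2, j\} \leq k \leq n$. At the first such level, this follows from the first entry of \eqref{eqn:tune_a} if $j = 1$, and from $h_j \geq m_j$ and \eqref{eqn:T3} if $j \geq 2$. The claim at $k$ gives $h_{k+1} \geq s_k - \epsilon_k \geq \beta_k s_k > 0$, and \eqref{eqn:T2} then gives the claim at $k+1$. Since $s_k > \epsilon_k$, we have $h_k \geq e_k$ at every level up to $n$, and also $h_{n+1} > 0$. Hence the state lies in $\bar{S}$ and $u = 0$ is feasible. \hfill $\Box$

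\end{document}
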